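# ON THE ALMOST EVERYWHERE ASYMPTOTIC NORMALITY OF BAYES' ESTIMATES UNDER URN PRIORS AND BOUNDED LOG-CONCAVE PRIORS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** By a theorem of Doob (1949), whatever can be estimated consistently is learned by the posterior, outside a null set of the prior. This paper proves the corresponding statement at the scale $n^{-1/2}$, for independent, identically distributed observations and a wide class of infinite-dimensional priors.

For finitely many states and a smooth prior, the limiting posterior distribution is normal and coincides with the limiting sampling distribution of the estimate. Freedman (1963) called this "striking and mysterious," and carried it over to finitely many coordinates of a countable distribution by means of tail-free priors. Fabius (1964) added bounded linear functionals. But Cox (1993) and Freedman (1999) showed, in Gaussian models, that the coincidence can fail for the squared distance from the estimate, at almost every parameter value. For which functionals does it survive?

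We answer this for two classes of priors.

- The *urn priors* include the Dirichlet processes and the Pitman–Yor processes with nonnegative strength and nonatomic base. They also include the Pólya trees and beta tail-free priors whose parameters satisfy a monotonicity condition.
- The *bounded moderate priors* include every logistic Gaussian prior with continuous paths on a compact metric space, and other log-concave priors on bounded log-densities.

Let $\psi$ be any real Borel function of the unknown distribution. For these priors, Theorem 1 shows that the following are equivalent, up to null sets of the prior:

(a) some estimate of $\psi$ is root-$n$ consistent;

(b) $\psi$ is Lipschitz in Hellinger distance on each of countably many sets covering the parameter space;

(c) the posterior median is asymptotically linear, and the rescaled posterior converges almost surely to the normal law which is the sampling limit of that median.

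When the limit is nondegenerate, the convergence is in variation norm and credible intervals are asymptotic confidence intervals. No derivative of $\psi$, contraction rate or bias condition is assumed. For example, (c) holds for the entropy and for the integrated squared density under the Gaussian priors above, however rough their paths.

Everything rests on one property, which we call moderation: after $n$ observations, the correlation between $g(X_{n+1})$ and $g(X_{n+2})$ is at most $1/(n+1)$, for every $g$. Section 3 reduces Theorem 1 to a result about Bayes' risks, which is proved in Sections 4, 5 and 6. Section 7 treats the examples. Section 8 shows that Theorem 1 becomes false if the inequality defining moderation is relaxed by any factor $1+\epsilon$.

Much is known at a *fixed* parameter value. See [16], [20], [21] for linear functionals under Dirichlet and Pitman–Yor priors, and [3], [9], [10], [24], [25] for other priors. The theorems for other priors need an expansion of the functional, and conditions on contraction and bias which usually amount to smoothness assumptions. They identify parameter values at which the conclusion holds. We do not: as in Doob's theorem, a null set remains.

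Two earlier results are closer in kind to ours. Berti, Crimaldi, Pratelli and Rigo (2009) consider priors absolutely continuous with respect to a Dirichlet process. They show that predictive probabilities and empirical frequencies differ by $o(n^{-1/2})$ in joint probability. Ritov, Bickel, Gamst and Kleijn (2014) prove a version of Doob's theorem in which a uniformly root-$n$ consistent estimate makes the posterior root-$n$ consistent. It gives a rate, but no limit law or coverage. Borrowed techniques are credited where they are used.

**2. Notation and definitions.** Let $I$ be a standard Borel space and $\Lambda$ the set of probabilities on $I$. Write $\theta g=\int g\,d\theta$. Under $P_\theta$ the observations $X_1,X_2,\dots$ are independent with distribution $\theta$.

Given a prior $\mu$ on $\Lambda$, let $P$ be the joint law of $\theta$ and the observations, with expectation $E$. Unqualified, "a.s." refers to $P$; it therefore means $P_\theta$-a.s. for $\mu$-almost all $\theta$. Let $E_n$, $\operatorname{Var}_n$, $\operatorname{Cov}_n$ be conditional on $\mathcal F_n=\sigma(X_1,\dots,X_n)$. The predictive distribution is $\beta_n=E_n\theta$.

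The parameter is a.s. a function of the sample sequence. So for integrable $w=w(\theta)$,

$$E_nw\to w\quad\text{and}\quad E_n|w-E_nw|\to0\qquad\text{a.s.}\tag{1}$$

For the second relation, use $E_n|w-E_nw|\le 2E_n|w-r|$ with $r$ rational.

Identify $I$ with a Borel subset of $\{0,1\}^{\mathbb N}$, and let $\pi_k$ be its partition by the first $k$ coordinates. With the topology of convergence on the cells, $\Lambda$ is a Borel subset of a compact metric space. Let $\mathcal C$ be the countable set of rational-valued functions measurable with respect to some $\pi_k$. It is dense in every $L^2(\theta)$.

The Hellinger distance is given by $H(\theta,\lambda)^2=\int(\sqrt{d\theta}-\sqrt{d\lambda})^2$. The Hellinger distance $H_k$ between the restrictions to $\pi_k$ is continuous, and increases to $H$ as $k\to\infty$.

DEFINITION 1. *The prior is moderate if, for every $n$ and every bounded measurable $g$,*

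$$n\operatorname{Var}_n(\theta g)\le E_n[\theta g^2-(\theta g)^2]\qquad\text{a.s.}\tag{2}$$

Adding $\operatorname{Var}_n(\theta g)$ to both sides gives the correlation bound of Section 1:

$$(n+1)\operatorname{Var}_n(\theta g)\le\beta_ng^2-(\beta_ng)^2.\tag{3}$$

Since $E_n(\theta g)^2\le\beta_ng^2$ and $\mathcal C$ is dense, (3) then holds outside one null set for all $g\in L^2(\beta_n)$. In particular, $g$ may depend on the first $n$ observations.

DEFINITION 2. *The prior is an urn prior if the measures $n\beta_n$ are a.s. nondecreasing in $n$. It is bounded if there is a probability $\nu$ such that $\mu$-almost every $\theta$ satisfies $c\nu\le\theta\le c^{-1}\nu$ for some $c=c(\theta)>0$.*

Every urn prior is moderate. To see this, put

$$\Gamma_n=(n+1)E_n(\theta\otimes\theta)-n\,\beta_n\otimes\beta_n .$$

This signed measure is symmetric, with marginals $\beta_n$. So

$$\tfrac12\int[f(x)-f(y)][g(x)-g(y)]\,d\Gamma_n=\beta_n(fg)-(n+1)E_n(\theta f\cdot\theta g)+n\,\beta_nf\cdot\beta_ng.\tag{4}$$

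Now $E_n(\theta\otimes\theta)$ is the conditional law of $(X_{n+1},X_{n+2})$. Hence $\Gamma_n(dx,dy)=\beta_n(dx)\,[(n+1)\beta_{n+1}-n\beta_n](dy)$, where $\beta_{n+1}$ is evaluated at $X_{n+1}=x$. For an urn prior this is nonnegative, and (4) with $f=g$ gives (3).

Let $\psi$ be a real Borel function on $\Lambda$, and $\hat\psi_n$ the least median of its posterior distribution. Write $S_n\phi=n^{-1/2}\sum_{j=1}^n\phi(X_j)$. By $N(0,0)$ we mean point mass at $0$.

DEFINITION 3. *The pair $(\theta,\mu)$ is normal for $\psi$ if there is a $\phi_\theta\in L^2(\theta)$, with mean $0$ and variance $\sigma^2=\sigma^2(\theta)$, such that:*

(N1) *$n^{1/2}[\hat\psi_n-\psi(\theta)]-S_n\phi_\theta\to0$ in $P_\theta$-probability;*

(N2) *$P_\theta$-a.s., the posterior distribution of $n^{1/2}(\psi-\hat\psi_n)$ converges to $N(0,\sigma^2)$, in variation if $\sigma>0$ and weakly if $\sigma=0$.*

**3. Root-$n$ estimable functionals have normal posteriors.** Our main result is

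THEOREM 1. *Let $\mu$ be an urn prior or a bounded moderate prior; more generally, let it be absolutely continuous with respect to a countable mixture of such priors. Let $\psi$ be a real Borel function on $\Lambda$, and $A$ a Borel subset of $\Lambda$. The following are equivalent.*

(a) *There are estimates $T_n=T_n(X_1,\dots,X_n)$ such that $n^{1/2}[T_n-\psi(\theta)]$ is bounded in $P_\theta$-probability for $\mu$-almost all $\theta\in A$.*

(b) *Up to a $\mu$-null set, $A$ is covered by countably many Borel sets, on each of which $\psi$ is Lipschitz for $H$.*

(c) *$(\theta,\mu)$ is normal for $\psi$, for $\mu$-almost all $\theta\in A$.*

COROLLARY 1. *Suppose the conditions of Theorem 1 hold, and let $Z$ be standard normal.*

(i) *For $\mu$-almost all $\theta\in A$ with $\sigma(\theta)>0$, the $P_\theta$-coverage of the equal-tailed credible intervals for $\psi$ tends to their nominal level.*

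(ii) *For any estimates $T_n$ and any $c>0$, at $\mu$-almost all $\theta\in A$,*

$$\liminf_n P_\theta\{n^{1/2}|T_n-\psi(\theta)|\le c\}\le \Pr\{\sigma(\theta)|Z|\le c\}.$$

*The posterior median attains this bound.*

REMARK 1. The null set cannot be dropped. Consider $\psi=|p-\frac12|$ for a coin with a uniform prior, at $p=\frac12$.

Theorem 1 will be deduced from a result about squared error. For $\psi\in L^2(\mu)$ put $M_n=E_n\psi$ and $V_n=\operatorname{Var}_n\psi$, so that $EV_n$ is the Bayes' risk. Let $\mathcal H$ be the Hilbert space of measurable functions $\phi_\theta(x)$ with $\theta\phi_\theta=0$ and $\|\phi\|^2=E(\theta\phi_\theta^2)<\infty$.

THEOREM 2. *Let $\mu$ be moderate and $\psi\in L^2(\mu)$.*

(i) *$nV_n$ is a submartingale, so $nEV_n$ increases to a limit $\mathcal E(\psi)\le\infty$.*

*Suppose $\mathcal E(\psi)<\infty$. Then there is a $\phi=D\psi\in\mathcal H$ with $\|\phi\|^2=\mathcal E(\psi)$ for which the following hold, where $\sigma^2=\theta\phi_\theta^2$.*

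(ii) *$E[n^{1/2}(M_n-\psi)-S_n\phi_\theta]^2\to0$.*

(iii) *$nV_n\to\sigma^2$ a.s. On $\{\sigma>0\}$, the posterior distribution of $n^{1/2}(\psi-M_n)$ converges a.s. in variation to $N(0,\sigma^2)$.*

(iv) *If $\mu$ is an urn prior or is bounded, then $n^{1/2}[M_n-\psi(\theta)]-S_n\phi_\theta\to0$ in $P_\theta$-probability for $\mu$-almost all $\theta$.*

We call $\mathcal E(\psi)$ the energy of $\psi$. By (i), it is a supremum of continuous functions on $L^2(\mu)$, and so is lower semicontinuous. Also, $\mathcal E(\psi)\le\liminf nE(T_n-\psi)^2$ for any estimates $T_n$.

LEMMA 1. *Let $\mu$ be moderate and $K\subset\Lambda$ compact and nonempty. Suppose the restriction of $\psi$ to $K$ is continuous, and is $L$-Lipschitz for $H$. Then it extends to a bounded Borel function on $\Lambda$ of energy at most $L^2/4$.*

PROOF. Put $\psi_k(\lambda)=\min_{\theta\in K}[\psi(\theta)+LH_k(\lambda,\theta)]$. These functions are uniformly bounded and increase to a limit $\tilde\psi$.

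Let $\lambda\in K$. Clearly $\tilde\psi(\lambda)\le\psi(\lambda)$. If $\theta^*$ is a limit point of the minimizers, then $\tilde\psi(\lambda)\ge\psi(\theta^*)+LH_j(\lambda,\theta^*)$ for every $j$. Letting $j\to\infty$ gives $\tilde\psi(\lambda)\ge\psi(\lambda)$. So $\tilde\psi$ is an extension, and by lower semicontinuity it suffices to bound $\mathcal E(\psi_k)$.

Let $p=(p_i)$ list the probabilities of the cells of $\pi_k$. Then $\psi_k=G(\sqrt{p_1},\sqrt{p_2},\dots)$, where $G$ is $L$-Lipschitz on Euclidean space. Mollify $G$ and replace $\sqrt{p_i}$ by $\sqrt{p_i+\epsilon}$. This approximates $\psi_k$ uniformly by functions $F(p)$, smooth on the closed simplex, with $\sum_ip_i(\partial_iF)^2\le L^2/4$. Estimate $F(p)$ by substituting the empirical frequencies. By Taylor's formula, $n$ times the mean squared error is at most $L^2/4+o(1)$, uniformly in $p$. Hence $\mathcal E(F)\le L^2/4$, and lower semicontinuity completes the proof.

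PROOF OF THEOREM 1. Plainly (c) implies (a).

That (a) implies (b) is Le Cam's two-point argument; compare Donoho and Liu (1991). Let $A_k$ be the set of $\theta$ with $|\psi(\theta)|\le k$ and

$$P_\theta\{n^{1/2}|T_n-\psi(\theta)|\le k\}\ge\tfrac34\quad\text{for all }n.$$

These Borel sets cover almost all of $A$. Take $\theta\ne\lambda$ in $A_k$, at distance $H$. If $H>\frac13$, then $|\psi(\theta)-\psi(\lambda)|\le6kH$. Otherwise let $n=\lfloor1/(9H^2)\rfloor\ge1/(18H^2)$. On $\mathcal F_n$, the probabilities $P_\theta$ and $P_\lambda$ differ by at most $n^{1/2}H\le\frac13$. So the displayed events for $\theta$ and for $\lambda$ intersect, and $|\psi(\theta)-\psi(\lambda)|\le2kn^{-1/2}\le9kH$.

Now assume (b), and suppose first that $\mu$ is an urn prior or a bounded moderate prior. By Lusin's theorem, almost all of $A$ is covered by countably many compact sets $K$ as in Lemma 1. Fix one, and apply Theorem 2 to the extension $\tilde\psi$, with posterior mean $\tilde M_n$.

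By (1), the posterior probability of $K$ tends to $1$ a.s. on $\{\theta\in K\}$. On that event, therefore, the posterior distribution of $n^{1/2}(\psi-\tilde M_n)$ converges a.s. to $N(0,\sigma^2)$, in the sense required by (N2). The limit has unique median $0$, so $n^{1/2}(\hat\psi_n-\tilde M_n)\to0$ a.s. on that event. This gives (N2), and (N1) follows from Theorem 2(iv).

Finally, let $\mu\ll\bar\mu$, where $\bar\mu$ is a mixture with positive weights of priors $\mu^1,\mu^2,\dots$ of the kind just treated. We use the merging argument of Blackwell and Dubins (1962). If a prior has density $w$ with respect to $\bar\mu$, its posterior has density $w/E_nw$ with respect to that of $\bar\mu$, where $E_n$ is computed under $\bar\mu$. By (1), the two posteriors merge in variation a.s. on $\{w>0\}$.

Let $B_j=\{d\mu^j/d\bar\mu>0\}$. For $\mu$-almost all $\theta\in B_j$, the posteriors of $\mu$ and $\mu^j$ thus merge $P_\theta$-a.s. Merging preserves (N1) and (N2), by the argument about medians just given. Every $\mu^j$-null subset of $B_j$ is $\mu$-null, and the $B_j$ cover $\mu$-almost all of $\Lambda$. It remains to apply the first case to each $\mu^j$ and the union of the sets in (b).

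PROOF OF COROLLARY 1. Part (i) and the last sentence are immediate from (N1) and (N2). For (ii), let $C_n=\{n^{1/2}|T_n-\psi|\le c\}$. Among intervals of a given length, a centered normal law favors the centered one. So (N2) gives

$$\limsup_n E_n1_{C_n}\le\Pr\{\sigma(\theta)|Z|\le c\}\quad\text{a.s. on }\{\theta\in A\}.$$

For Borel $B\subset A$, relation (1) gives $\int_BP_\theta(C_n)\,d\mu=E(1_BE_n1_{C_n})+o(1)$. Apply Fatou's lemma on each side, and let $B$ vary.

REMARK 2. For an arbitrary moderate prior, the same proof shows that (b) implies (N2) almost everywhere on $A$. It also gives (N1) in $P$-probability on $\{\theta\in A\}$. We do not know whether (N1) must then hold at almost every individual $\theta$.

**4. Bayes' estimates are asymptotically linear in the mean.** Throughout Sections 4, 5 and 6, $\mu$ is moderate. Define the function $h_n$ on $I$, depending on $X_1,\dots,X_n$, by

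$$h_n(X_{n+1})=(n+1)(M_{n+1}-M_n).$$

Then $\beta_nh_n=0$ and $\beta_nh_n^2=(n+1)^2(V_n-E_nV_{n+1})$. For $g\in L^2(\beta_n)$,

$$(n+1)\operatorname{Cov}_n(\psi,\theta g)=(n+1)E_n[(\psi-M_n)g(X_{n+1})]=\beta_n(h_ng).\tag{5}$$

PROOF OF THEOREM 2(i). Put $d_n=\theta h_n-(\psi-M_n)$. Expand the square, and use (3) and (5) with $g=h_n$:

$$0\le E_nd_n^2\le V_n-\frac{\beta_nh_n^2}{n+1}=(n+1)E_nV_{n+1}-nV_n .$$

This proves (i). It also yields two bounds needed later:

$$\beta_nh_n^2\le(n+1)V_n,\qquad\sum_{n=0}^\infty Ed_n^2\le\mathcal E(\psi).\tag{6}$$

REMARK 3. Controlling all variances along a measure-valued martingale through those of linear functions is the device of the localization schemes of Chen and Eldan (2022). The next proof recovers a gradient from a nonlocal energy, in the spirit of Bourgain, Brezis and Mironescu (2001).

PROOF OF THEOREM 2(ii). For a statistic $T\in L^2(P)$ depending on finitely many observations, put

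$$\chi^T(\theta)=E_\theta T,\qquad\phi^T_\theta(x)=\sum_j\big[E_\theta(T\mid X_j=x)-E_\theta T\big].$$

The pairs $(\chi^T,\phi^T)$ form a linear subspace $\mathcal P$ of $L^2(\mu)\times\mathcal H$. Let $U_n$ be the $U$-statistic whose kernel is the symmetrization of $T$. The variance formula of Hoeffding (1948), integrated over $\theta$, gives $nE(U_n-\chi^T)^2\to\|\phi^T\|^2$. So $\mathcal E(\chi^T)\le\|\phi^T\|^2$. By lower semicontinuity,

$$\mathcal E(\chi)\le\|\phi\|^2\quad\text{for all }(\chi,\phi)\text{ in the closure }\bar{\mathcal P}.\tag{7}$$

Take $T=M_n$, and call the corresponding pair $(\chi^n,\phi^n)$. Then $\chi^n\to\psi$ in $L^2(\mu)$. Since $M_n$ is symmetric in the observations, $S_n\phi^n_\theta$ is the orthogonal projection of $n^{1/2}(M_n-\psi)$ on $\{S_n\phi_\theta:\phi\in\mathcal H\}$. Hence

$$\|\phi^n\|^2+E[n^{1/2}(M_n-\psi)-S_n\phi^n_\theta]^2=nEV_n\le\mathcal E(\psi).\tag{8}$$

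Let $\phi$ be the weak limit of a subsequence of $\phi^n$. A closed subspace is weakly closed, so $(\psi,\phi)\in\bar{\mathcal P}$. By (7) and (8), $\|\phi\|^2=\mathcal E(\psi)$ and the subsequence converges in norm. By (7) again, $\phi$ is the unique element of least norm in the closed convex set $\{\phi':(\psi,\phi')\in\bar{\mathcal P}\}$. So the whole sequence $\phi^n$ converges to $\phi$ in norm. The second term in (8) therefore tends to $0$, which proves (ii).

Relation (ii) determines $D\psi=\phi$, and shows that $D$ is linear on the functions of finite energy.

**5. The posterior tends to normal in variation.** Assume from now through Section 6 that $\mathcal E(\psi)<\infty$. We show that the posterior satisfies a Poincaré inequality in which $\psi$ comes close to equality. That this forces near normality is an idea of Borovkov and Utev (1984). We implement it by Stein's method, as in Nourdin and Peccati (2012). Rosa (2026) applies Stein's method to semiparametric posteriors at a fixed parameter value.

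LEMMA 2. *The difference $\delta_n=E_n\sigma^2-nV_n$ is nonnegative, and tends to $0$ a.s. and in $L^1$. For each bounded $g$,*

$$n\operatorname{Cov}_n(\psi,\theta g)\to\theta(\phi_\theta g)\qquad\text{a.s.}\tag{9}$$

PROOF. Let $B\in\mathcal F_k$. The first $k$ terms of $S_n\phi_\theta$ are negligible in $L^2$, so Theorem 2(ii) gives

$$E(1_B\,nV_n)=E[1_B\,n(M_n-\psi)^2]\to E(1_B\sigma^2).$$

Since $nV_n$ is a submartingale, $kV_k\le E_k\sigma^2$. Thus $\delta_n$ is a nonnegative supermartingale. Its mean $\mathcal E(\psi)-nEV_n$ tends to $0$, which proves the first assertion. In particular, $nV_n\to\sigma^2$ a.s. and in $L^1$.

The functional $\theta g$ has finite energy. By polarization, the left side of (9) converges a.s. and in $L^1$. Its integral over $B$ is $E[1_B\,n^{1/2}(M_n-\psi)S_n(g-\theta g)]$, which tends to $E[1_B\,\theta(\phi_\theta g)]$. This identifies the limit.

PROOF OF THEOREM 2(iii). Let $F$ have bounded continuous first and second derivatives. Then $F(\psi)$ has finite energy, since $\operatorname{Var}_nF(\psi)\le\|F'\|_\infty^2V_n$. By Taylor's formula,

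$$E\,\big|E_nF(\psi)-F(\psi)-F'(\psi)(M_n-\psi)\big|\le\|F''\|_\infty EV_n=O(1/n).$$

So $S_n[D(F(\psi))-F'(\psi)D\psi]\to0$ in probability. The central limit theorem, applied given $\theta$, forces $D(F(\psi))=F'(\psi)D\psi$.

By Lemma 2, the quadratic form $\chi\mapsto E_n[\theta(D\chi)^2]-n\operatorname{Var}_n\chi$ is a.s. nonnegative on all rational combinations of $\psi$ and $F(\psi)$. Put $s_n^2=E_n\sigma^2$. The Cauchy–Schwarz inequality for this form gives, a.s.,

$$\big|E_n[\sigma^2F'(\psi)]-n\operatorname{Cov}_n(\psi,F(\psi))\big|\le\delta_n^{1/2}s_n\|F'\|_\infty.\tag{10}$$

Let $F'$ range over a countable set of smooth functions of compact support, uniformly dense among the continuous functions of compact support. By dominated convergence, (10) then holds outside one null set for all $F$ with a bounded continuous derivative. So $F$ may depend on the data.

When $s_n>0$, put $W=n^{1/2}(\psi-M_n)/s_n$ and choose $F$ so that $F(\psi)=f(W)$. Then (10) gives

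$$|E_n[f'(W)-Wf(W)]|\le\eta_n\|f'\|_\infty,\qquad\eta_n=\frac{\delta_n^{1/2}}{s_n}+\frac{E_n|\sigma^2-s_n^2|}{s_n^2}.$$

For continuous $u$ with $0\le u\le1$, Stein's equation $f'(x)-xf(x)=u(x)-Eu(Z)$ has a continuously differentiable solution with $|f'|\le2$; see Theorem 3.3.1 of [22]. So the posterior distribution of $W$ differs from $N(0,1)$ by at most $2\eta_n$ on every Borel set. By (1) and Lemma 2, $s_n\to\sigma$ and $\eta_n\to0$ a.s. on $\{\sigma>0\}$. This completes the proof.

**6. The expansion holds at almost every parameter value.** Theorem 2(ii) averages over $\theta$. It leaves open the possibility that every $\theta$ has infinitely many bad sample sizes, and this must now be excluded.

Summing the increments of $n(M_n-\psi)$ gives the identity

$$n(M_n-\psi)=\sum_{m<n}[h_m(X_{m+1})-\theta h_m]+\sum_{m<n}d_m.\tag{11}$$

The first sum is a martingale under $P_\theta$. The second carries the bias. By (6), $\sum d_m^2<\infty$ a.s., so the second sum is $o(n^{1/2})$ a.s., by the Cauchy–Schwarz inequality applied to its tail.

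It remains to replace $h_m$ by $\phi_\theta$. By (5), (6) and Lemma 2, $\limsup\beta_nh_n^2\le\sigma^2$ and $\beta_n(h_ng)\to\theta(\phi_\theta g)$ a.s. Also $\beta_ng^2\to\theta g^2$. Hence, a.s.,

$$\limsup_n\beta_n(h_n-g)^2\le\theta(\phi_\theta-g)^2\quad\text{for all }g\in\mathcal C.\tag{12}$$

We need this with $\theta$ in place of $\beta_n$. For an urn prior, $\theta$ need not even be dominated by $\beta_n$, and we use the following estimate. Let $\Phi(y)=y^4$ for $|y|\le1$ and $\Phi(y)=4|y|-3$ otherwise. This function is convex, with a bounded continuous derivative.

LEMMA 3. *For an urn prior, $\sum_{n\ge1}E\,\beta_n\Phi(n^{-1/2}h_n)\le24\,\mathcal E(\psi)$.*

PROOF. Let $X_0$ be one more observation from $\theta$. Put $\Delta_n=h_n/(n+1)$ and

$$Z_n=n\Delta_n(X_0)=n\,[E(\psi\mid X_0,\dots,X_n)-M_n].$$

We show that $Z_n$ increases in the convex order. Let $f$ be a bounded function on $I$ depending measurably on $X_1,\dots,X_n$. Since $M_{n+1}=M_n+\Delta_n(X_{n+1})$,

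$$\begin{aligned}E[f(X_0)(Z_{n+1}-Z_n)]&=E[f(X_0)\Delta_n(X_0)]-(n+1)E[f(X_0)\Delta_n(X_{n+1})]\\&=\tfrac12E\int[f(x)-f(y)][\Delta_n(x)-\Delta_n(y)]\,d\Gamma_n ,\end{aligned}$$

where the last step uses (4) and $\beta_n\Delta_n=0$. Take $f=G'(n\Delta_n)$, with $G$ convex and $G'$ bounded and continuous. Both the integrand and $\Gamma_n$ are then nonnegative. Therefore

$$EG(Z_{n+1})-EG(Z_n)\ge E[G'(Z_n)(Z_{n+1}-Z_n)]\ge0.$$

Next, $\limsup EZ_n^2\le\|\phi\|^2$ by (6). With $\phi^n$ as in (8),

$$E[Z_n\phi_\theta(X_0)]=nE[M_{n+1}\phi_\theta(X_{n+1})]=\frac n{n+1}\langle\phi^{n+1},\phi\rangle\to\|\phi\|^2.$$

So $Z_n\to\phi_\theta(X_0)$ in $L^2$, and $EG(Z_n)\le EG(\phi_\theta(X_0))$ for every $n$ and every such $G$.

Since $|h_n(X_0)|\le2|Z_n|$ for $n\ge1$, the $n$th term of the series is at most $E\Phi(2n^{-1/2}\phi_\theta(X_0))$. The lemma follows from

$$\sum_{n\ge1}\Phi(n^{-1/2}z)\le\int_0^\infty\Phi(t^{-1/2}z)\,dt=6z^2.$$

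PROOF OF THEOREM 2(iv). We find functions $h'_m$, depending on $X_1,\dots,X_m$, with two properties. First, substituting them for $h_m$ changes the first sum in (11) by $o(n^{1/2})$ a.s. Second, for some finite $C(\theta)$, a.s.,

$$\limsup_n\frac1n\sum_{m<n}\theta(h_m'-g)^2\le C(\theta)\,\theta(\phi_\theta-g)^2\quad\text{for all }g\in\mathcal C.\tag{13}$$

*Case A: $\mu$ is bounded.* Take $h'_m=h_m$. Let $c=c(\theta)\le1$ be the largest constant allowed in Definition 2; it is a Borel function of $\theta$. Then $\beta_n\ge(E_nc)\nu$, so $\theta\le\beta_n/(cE_nc)$. By (1) and (12), relation (13) holds with $C=c^{-2}$.

*Case B: $\mu$ is an urn prior.* Let $h'_m=\max(-m^{1/2},\min(h_m,m^{1/2}))$. For $m\ge1$, both $m^{-1/2}|h_m-h'_m|$ and $m^{-2}(h_m')^4$ are at most $\Phi(m^{-1/2}h_m)$. By Lemma 3, the series

$$\sum_{m\ge1} m^{-1/2}\big[\,|h_m-h'_m|(X_{m+1})+\theta|h_m-h'_m|\,\big]$$

has finite expectation. Kronecker's lemma now gives the first property.

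Fix $g\in\mathcal C$ and put $q_m=(h'_m-g)^2$. By (3) and Lemma 3,

$$\sum_{m\ge1}m^{-1}E(\theta q_m-\beta_mq_m)^2\le\sum_{m\ge1}m^{-2}E\beta_mq_m^2<\infty.$$

By Kronecker's lemma, the Cesàro means of $(\theta q_m-\beta_mq_m)^2$ tend to $0$ a.s., and so do those of $|\theta q_m-\beta_mq_m|$. Once $m^{1/2}\ge\sup|g|$, we have $q_m\le(h_m-g)^2$. So (12) gives (13) with $C=1$.

In either case put $r_m=h'_m-\phi_\theta$. Since $\mathcal C$ is dense in $L^2(\theta)$, relation (13) implies $n^{-1}\sum_{m<n}\theta r_m^2\to0$ a.s. Fix a $\theta$ for which all the preceding a.s. statements hold $P_\theta$-a.s. Consider the martingale $N_n=\sum_{m<n}[r_m(X_{m+1})-\theta r_m]$. Stop it just before the predictable sum $\sum\theta r_m^2$ exceeds $\eta n$. Chebyshev's inequality gives

$$P_\theta\{|N_n|>\epsilon n^{1/2}\}\le\eta\epsilon^{-2}+P_\theta\Big\{\sum_{m<n}\theta r_m^2>\eta n\Big\}.$$

Let $n\to\infty$ and then $\eta\to0$. Thus $n^{-1/2}N_n\to0$ in $P_\theta$-probability, and (11) completes the proof of Theorem 2.

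**7. Examples.** We first verify the hypotheses of Theorem 1 for the priors named in Section 1.

A Pólya tree is built on nested binary partitions which generate the $\sigma$-field of $I$. The mass of each cell $B$ that is split is shared between its parts $B_0,B_1$ by an independent beta variable with parameters $\alpha(B_0),\alpha(B_1)$. We assume that the result is a.s. a probability on $I$.

THEOREM 3. *The following are urn priors:*

(i) *every Dirichlet process, and every Pitman–Yor process with nonatomic base and nonnegative strength parameter;*

(ii) *every Pólya tree with $\alpha(B_0)+\alpha(B_1)\ge\alpha(B)$ for each split cell $B\ne I$.*

*The following is bounded and moderate:*

(iii) *the law of $\theta=e^f\nu/\nu(e^f)$, where $\nu\in\Lambda$ is fixed and the random function $f$ is a uniform limit, in probability, of finite linear combinations of fixed bounded functions, each combination having a log-concave coefficient vector.*

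REMARK 4. Take $I=\{1,2,\dots\}$ and split off one state at a time. Then (ii) covers Freedman's tail-free priors on $\Lambda$ for which the ratios $\xi_k=\theta(k)/\sum_{i\ge k}\theta(i)$ are independent beta$(a_k,b_k)$ with $a_{k+1}+b_{k+1}\ge b_k$. Identically distributed beta ratios always qualify.

Part (iii) covers every Gaussian process with continuous paths on a compact metric space: approximate $f$ by $\sum_jf(x_j)u_j$, where $\{u_j\}$ is a fine partition of unity. It also covers uniformly convergent series of bounded functions with independent Laplace or uniform coefficients.

PROOF. (i) Let $\alpha\ge0$ be the strength, $\gamma\in[0,1)$ the discount and $\nu$ the base; $\gamma=0$ is the Dirichlet case. If the distinct observed values $y_1,\dots,y_k$ have multiplicities $n_j$, then

$$(n+\alpha)\beta_n=(\alpha+k\gamma)\nu+\sum_j(n_j-\gamma)\delta_{y_j}.$$

The right side is nondecreasing in $n$, and so is $n/(n+\alpha)$.

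(ii) Let $\alpha_n(B)$ be $\alpha(B)$ plus the number of observations in $B$, and put $t_n(B)=\alpha_n(B_0)+\alpha_n(B_1)$. For a cell $C\ne I$,

$$n\beta_n(C)=\frac n{n+t_0(I)}\;\alpha_n(C)\prod_{C\subsetneq B\subsetneq I}\frac{\alpha_n(B)}{t_n(B)},$$

the product being over cells. Each ratio in the product is at most $1$, and a new observation adds the same amount to its numerator and denominator. So no factor decreases. The inequality passes from the cells to all measurable sets by a monotone class argument.

(iii) Boundedness is clear. For moderation, suppose first that $f=t\cdot u$, where $u$ is a bounded vector function and $t$ has a smooth positive log-concave density. Write $\theta_t$ for the corresponding distribution, and $J(t)$ for the covariance matrix of $u$ under $\theta_t$. The Hessian of the log-likelihood is $-nJ(t)$, whatever the data. So the posterior density is $e^{-Q}$ with $Q''\ge nJ$. We may assume $Q''$ positive definite, by adding $\epsilon|t|^2$ to $Q$ and letting $\epsilon\to0$ at the end.

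Theorem 4.1 of Brascamp and Lieb (1976) states that under such a density, $\operatorname{Var}F\le E[\nabla F\cdot(Q'')^{-1}\nabla F]$ for smooth $F$ of finite variance. Take $F(t)=\theta_tg$. With variances and covariances computed under $\theta_t$, we have $\nabla F=\operatorname{cov}(u,g)$ and

$$\nabla F\cdot(Q'')^{-1}\nabla F\le\sup_a\,[2\operatorname{cov}(a\cdot u,g)-n\operatorname{var}(a\cdot u)]\le n^{-1}\operatorname{var}g.$$

This is (2).

In general, add small independent Gaussian vectors to the coefficients of the approximating combinations, so that the case just treated applies to each. Let $\theta^k$ be the resulting random distributions. Let $L_k$ and $L$ be the likelihoods, relative to $\nu^n$, of a sample $x\in I^n$ under $\theta^k$ and $\theta$. With expectations taken over the random functions,

$$\int E|L_k-L|\,d\nu^n\le nE\|\theta^k-\theta\|_1\to0.$$

Along a subsequence, then, $E|L_k-L|\to0$ for almost all $x$, and $0<EL<\infty$. For those $x$, Bayes' formula shows that both sides of (2) converge. This completes the proof.

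Theorem 1 produces an influence function without assuming a derivative. When a derivative exists, it identifies that function. The argument is adapted from the theory of regular estimates; see van der Vaart (1991).

THEOREM 4. *Suppose $(\theta,\mu)$ is normal for $\psi$ for $\mu$-almost all $\theta$. Let $g$ be bounded, and put $\theta_t=e^{tg}\theta/\theta(e^{tg})$. Suppose that the $\mu$-distribution of $\theta_t$ tends to $\mu$ in variation as $t\to0$, and that $\psi(\theta_t)$ has a derivative $\dot\psi(\theta)$ at $t=0$ for almost all $\theta$. Then $\theta(\phi_\theta g)=\dot\psi(\theta)$ for almost all $\theta$.*

PROOF. Put $a_n(\theta)=E_\theta\arctan\big(n^{1/2}[\hat\psi_n-\psi(\theta)]\big)$. By (N1), $a_n\to0$ almost everywhere. So with $t=n^{-1/2}$, the hypothesis on $\mu$ gives $a_n(\theta_t)\to0$ in $\mu$-measure. On the other hand, (N1) and Le Cam's third lemma give, almost everywhere,

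$$a_n(\theta_t)\to E\arctan\big(\sigma(\theta)Z+\theta(\phi_\theta g)-\dot\psi(\theta)\big),$$

the expectation being over $Z$. This limit vanishes only if $\theta(\phi_\theta g)=\dot\psi(\theta)$.

COROLLARY 2. *In each of the following cases, $(\theta,\mu)$ is normal for $\psi$ for $\mu$-almost all $\theta$, with $\phi_\theta=v-\theta v$.*

(i) *$I$ is compact metric, $f$ is a centered Gaussian process with full support in $C(I)$, and $\theta$ has $\nu$-density $p=e^f/\nu(e^f)$. Here $\psi=\int F(p)\,d\nu$, with $F$ continuously differentiable on $(0,\infty)$, and $v=F'(p)$.*

(ii) *$\mu$ is a beta tail-free prior as in Remark 4. Here $\psi=\sum_i|\theta(i)-q(i)|$ for a fixed $q\in\Lambda$, and $v=\operatorname{sign}(\theta-q)$.*

PROOF. The $L^1$ distance is at most $2H$. So $\psi$ is Lipschitz for $H$ on each set $\{k^{-1}\le p\le k\}$ in case (i), and on all of $\Lambda$ in case (ii). Theorems 1 and 3 therefore apply. In both cases, dominated convergence gives $\dot\psi=\theta[(v-\theta v)g]$ almost everywhere.

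In case (i), use Theorem 4 for $g$ in a countable subset of the Cameron–Martin space which is dense in $C(I)$. In case (ii), use it for the indicator of each state $i$. That tilt moves $\xi_1,\dots,\xi_i$ by a smooth flow and fixes the other ratios, so Scheffé's lemma gives the required convergence in variation.

REMARK 5. By contrast, $\int p^2$ cannot be estimated at rate $n^{-1/2}$ uniformly over a Hölder ball on $[0,1]$ of exponent below $\frac14$; see Bickel and Ritov (1988). Corollary 2(i) has no such threshold.

**8. The constant in the definition of moderation cannot be increased.**

THEOREM 5. *Let $I=\{0,1\}$ and $\psi(\theta)=p=\theta\{1\}$. For every $\epsilon>0$ there is a bounded prior satisfying (2) with its right side multiplied by $1+\epsilon$, for which* (N2) *fails at $\mu$-almost every $\theta$.*

Since $p$ has a root-$n$ consistent estimate, the conclusion of Theorem 1 is false for this prior.

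PROOF. For every $\rho>1$, Beurling and Ahlfors (1956) construct a continuous singular measure $m_\rho$ on the line such that adjacent intervals of equal length have positive masses, with ratio at most $\rho$. Let $\mu^\rho$ be its normalized restriction to $[\frac13,\frac23]$. Let $\mu^0$ be uniform on that interval. The log-odds has a log-concave density under $\mu^0$, so $\mu^0$ is moderate by Theorem 3.

Given a sample, let $a$ and $s$ be the posterior mean and standard deviation of $p$ under $\mu^0$, and put $y=(p-a)/s$. Take any sequence $\rho_k\downarrow1$ and any sequence of finite samples. The $\mu^0$-posterior densities $f_k$ of $y$ are log-concave, with mean $0$ and variance $1$. They are therefore bounded by $Ce^{-c|y|}$, for absolute constants $C$ and $c$. Along a subsequence they converge to a density $f$, locally uniformly away from the endpoints of its support.

Express $m_{\rho_k}$ in the variable $y$, and normalize it to give $[0,1]$ mass $1$. The resulting measures $m'_k$ converge vaguely to Lebesgue measure, and $m'_k[j,j+1]\le\rho_k^{|j|}$ for each integer $j$. The $\mu^{\rho_k}$-posterior of $y$ is proportional to $f_k\,dm'_k$. Along the subsequence it therefore converges weakly to $f$, with mean tending to $0$ and variance to $1$. Also $p(1-p)\ge\frac29$ on $[\frac13,\frac23]$. So for $g=1_{\{1\}}$, each side of (2) under $\mu^{\rho_k}$ has ratio tending to $1$ with the same side under $\mu^0$.

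The sequences were arbitrary. Hence, for $\rho$ close enough to $1$, two statements hold for every sample under $\mu^\rho$. First, (2) holds with the factor $1+\epsilon$. Second, no interval of length $s/(4C)$ has posterior probability above $\frac12$.

If the true $p$ lies in $(\frac13,\frac23)$, then $ns^2\to p(1-p)$ almost surely. So the second statement rules out (N2) with $\sigma=0$. And (N2) cannot hold with $\sigma>0$, because the posterior is singular. This completes the proof.
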